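# On the Decidability of Stable Consistency for Linear Systems with a Mixed-Integer Constraint Set

Claude

*Autonomous unpublished manuscript*

**Abstract**

A linear system is stably consistent with respect to an exact set $X$ if it keeps a solution in $X$ under all sufficiently small perturbations of its coefficients. We ask whether an algorithm can recognize this property, for finite systems and rational data. If $X$ is the feasible set of a mixed-integer linear program, bounded or not, or a projection of such a set, the answer is yes. The problem is then in PSPACE, and it is hard for the universal theory of the reals already with two equations. If one either-or constraint is allowed in the description of $X$, the answer is no: the problem is $\Sigma^0_2$-complete, even with two equations and a single unbounded variable. For finite unions of projected mixed-integer sets, one equation suffices. In all these classes, stable inconsistency and stable consistency under right-hand-side perturbations are decidable.

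**Key words** Stability, linear systems, exact constraint set, mixed-integer programming, undecidability

## 1 Introduction

Let $X\subset\mathbb R^n$ be a set which is known exactly, and let
$$\sigma=\{Gx\ge h;\ Ax=b\}$$
be a finite linear system, every coefficient of which may be perturbed. Systems of the same format are compared through the maximum distance $d(\sigma_1,\sigma)$ between their coefficients. We use the terminology of Amaya and Goberna [1]. The system $\sigma$ is *consistent* if it has a solution in $X$. It is *stably consistent* (*stably inconsistent*) if all real systems near $\sigma$ are consistent (inconsistent). It is *RHS-stably consistent* if it remains consistent under small changes of $h$ and $b$.

Integer and Boolean programming are among the motivations given in [1] for an arbitrary $X$. However, in the presence of equations, the sufficient condition for stable consistency obtained there requires a point of $\operatorname{int}X$, and one integer variable makes this interior empty. It is natural to ask what should replace that condition, and first of all whether any finitely checkable characterization exists. In other words, *is stable consistency decidable when $X$ is described by linear and integrality constraints?*

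All nominal data will be rational. A *mixed-integer set* is a set
$$S=\{y\in\mathbb Z^p\times\mathbb R^q\mid Cy\ge d\},\tag{1}$$
with the coordinates in any order. A set is *representable* if it is given as $\pi S$ for a coordinate projection $\pi$, and *disjunctive* if it is given as a finite union of representable sets. For instance, adding to (1) one *either-or constraint*, "$c_1'y\ge d_1$ or $c_2'y\ge d_2$", produces a disjunctive set. We prove the following.

1. For representable $X$, stable consistency depends only on the part of $S$ in a box whose radius has polynomial binary length. It is therefore decidable, in PSPACE (Proposition 2 and Corollary 1). It is $\forall\mathbb R$-hard for two equations on a bounded mixed-binary set (Proposition 4).
2. For disjunctive $X$, stable consistency is $\Sigma^0_2$-complete, and so strictly harder than the halting problem (Proposition 6). This holds for one equation (Proposition 3). It also holds for two equations on a mixed-integer set with one either-or constraint and one unbounded variable (Proposition 5). In both cases the number of variables is bounded by an absolute constant.
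3. For disjunctive $X$, RHS-stable consistency and stable inconsistency are decidable, and so is stable consistency in the absence of equations (Proposition 1).

All our hard instances are RHS-stably consistent. Thus the difficulty lies entirely in the gap between two notions which coincide for closed convex $X$ (Robinson [17]; see also Corollaries 1 and 2 of [1]).

We know of no earlier treatment of this question. For $X=\mathbb R^n$, the distance to ill-posedness of systems with equations is studied in [4]. The closest undecidability result is due to Franek and Krčál [5]. It concerns piecewise linear equations on a compact polyhedron under arbitrary *continuous* perturbations, and it rests on homotopy theory. Their problem is undecidable for any odd number of equations greater than one, and decidable for one or two. Affine perturbations lead to a different notion of stability (Example 1), which is always decidable on a compact polyhedron by Tarski's theorem.

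Undecidability is also known for integer programs with quadratic constraints [7] and for robust integer programs with decision-dependent uncertainty [15]. There the reduction can prescribe the products that appear. In the model of [1] it cannot: every coefficient varies freely, over the reals, in an arbitrarily small neighborhood. Corollary 1 shows that this freedom makes the ordinary mixed-integer case decidable.

Section 2 collects notation and the results we quote. Section 3 treats the decidable cases, Sections 4 and 5 contain the reductions, and Section 6 determines the degree of undecidability.

## 2 Preliminaries

We write $\mathbb N=\{1,2,\dots\}$, $\|\cdot\|$ for the maximum norm, and $e_i$ for unit vectors. The class $\forall\mathbb R$ consists of the problems polynomially reducible to the universal theory of the reals. The class $\Sigma^0_2$ consists of the problems of the form $\exists i\,\forall j\,\mathcal R$, with $i,j\in\mathbb N$ and $\mathcal R$ decidable. Hardness for $\Sigma_2^0$ refers to computable many-one reductions.

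Besides the standard size estimates for rational polyhedra ([18], Chapter 10), we use the following results.

* **(R1)** For every matrix $H$ there is a $\kappa$ such that $\operatorname{dist}(y,\{r\mid Hr\ge0\})\le\kappa\|(Hy)^-\|$ for all $y$ [6].
* **(R2)** A representable set is the sum of a finite union of polytopes and a finitely generated monoid of integer vectors [8]. In particular, it is closed.
* **(R3)** The first-order theory of $(\mathbb R,+,<,1,\mathbb Z)$ is decidable [21]. The real field admits quantifier elimination, and its sentences with a fixed number of quantifier blocks can be decided in PSPACE ([3], Remark 13.10).
* **(R4)** There is an integer polynomial $P(m,n_1,\dots,n_r)$ such that, with
$$N_m=\{n_1\mid P(m,n)=0,\ n\in\mathbb N^r\},$$
the set $\{m\in\mathbb N\mid N_m\text{ is finite}\}$ is $\Sigma^0_2$-complete. This combines a universal Diophantine equation [11] with the completeness of the finiteness problem [20].
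* **(R5)** It is $\forall\mathbb R$-hard to decide whether a system of strict quadratic inequalities with integer coefficients has no solution in the open unit cube. This follows from the hardness of realizing simple order types ([13], [19]; see [12]).
* **(R6)** If a convex set in $\mathbb R^p$, $p\geq 1$, has nonempty interior and no integer point, then some nonzero integer linear form is bounded on it [2].
* **(R7)** It is decidable whether a convex set, defined by a first-order formula over the real field with integer coefficients, contains an integer point [10].

In the examples and reductions the variables are split as $(u,w)$, and $\sigma=\{u=0\}$. Solving for $u$, we see that the solution sets of the systems near $\sigma$ are the graphs $u=f(w)$ of the affine maps with small coefficients. We say that $f$ *misses* a set if its graph is disjoint from it. Thus $\sigma$ fails to be stably consistent if and only if arbitrarily small affine maps miss $X$. Constant maps correspond to right-hand-side perturbations. The word "small" always refers to a threshold depending only on the instance.

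**Example 1** Let $X\subset\mathbb R\times\{0,1\}^2$ consist of the points $(u,z)$ with $u\in[0,1]$ if $z_1=z_2$, and $u\in[-1,0]$ otherwise. This is a mixed-integer set. A small affine $f$ misses $X$ only if $f(0,0),f(1,1)<0<f(0,1),f(1,0)$, which is impossible. So $\{u=0\}$ is stably consistent with respect to $X$, although not with respect to any of its four components. The continuous perturbation $u=\varepsilon((z_1-z_2)^2-\frac12)$, $\varepsilon>0$, has no solution in $X$.

The next lemma is a volume estimate of the kind used in plank problems.

**Lemma 1** *Let $D_1,\dots,D_J\subset\mathbb R^k$ be closed convex sets, $k\geq1$, $\rho>0$, and $M=4J(k^2+2k\rho)$. If every point of $[0,M]^k$ is within distance $\rho$ of some $D_j$, then some $D_j$ contains an integer point of $[-\rho,M+\rho]^k$.*

**Proof:** Replace each $D_j$ with its intersection with the larger cube, and assume that none has an integer point. Then none contains a closed Euclidean ball of radius $\sqrt k/2$. John's theorem [9] says that a convex body contains an ellipsoid whose $k$-fold dilation about its center contains the body. So each $D_j$ lies in a slab of Euclidean width $k^{3/2}$ (this is trivial if $D_j$ has empty interior).

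Hence $D_j+[-\rho,\rho]^k$ lies in a slab of width $k^{3/2}+2\rho\sqrt k$, and the lines parallel to a suitable coordinate axis meet it in length at most $k^2+2k\rho$. It also lies in a cube of side $M+4\rho$. Since $M\ge8k\rho$, its volume is at most
$$(k^2+2k\rho)(M+4\rho)^{k-1}\le2(k^2+2k\rho)M^{k-1}=M^k/(2J).$$
These $J$ sets cannot cover $[0,M]^k$. $\square$

## 3 Decidable cases

With $\sigma$ and $X=\pi S$ we associate the cone
$$\Gamma=\{r\in\mathbb R^{p+q}\mid Cr\ge0,\ G\pi r\ge0,\ A\pi r=0\}.$$

**Proposition 1** *For disjunctive $X$, RHS-stable consistency and stable inconsistency are decidable. So is stable consistency if $\sigma$ has no equations.*

**Proof:** RHS-stable consistency is a first-order sentence over $(\mathbb R,+,<,1,\mathbb Z)$. Without equations, $\sigma$ is stably consistent if and only if $Gx>h$ for some $x\in X$ (for necessity, increase $h$), and this is also such a sentence. Both are decidable by (R3).

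For stable inconsistency it suffices to consider a nonempty $X=\pi S$. We claim that an inconsistent $\sigma$ is stably inconsistent if and only if $\pi\Gamma=\{0\}$.

If $\pi\Gamma\ne\{0\}$, take $y\in S$ and an integer vector $r\in\Gamma$ with $\pi r\ne0$. The points $\pi(y+tr)\in X$, $t\in\mathbb N$, violate $\sigma$ by bounded amounts. A perturbation of size $O(1/t)$ in one column turns them into solutions.

Conversely, let $\pi\Gamma=\{0\}$, and suppose that systems $\sigma_j\to\sigma$ have solutions $\pi y_j$ with $y_j\in S$. By (R1),
$$\|\pi y_j\|\le\operatorname{dist}(y_j,\Gamma)\le O(1)+o(1)\|\pi y_j\|.$$
So $\{\pi y_j\}$ is bounded. By (R2), any cluster point is a solution of $\sigma$ in $X$, a contradiction. $\square$

**Proposition 2** *There is a polynomial $\psi$ with the following property. Let $X=\pi S$ be representable, and let $R=2^{\psi(\ell)}$, where $\ell$ is the binary length of the data of $S$ and $\sigma$. Then $\sigma$ is stably consistent with respect to $X$ if and only if it is stably consistent with respect to $\pi(S\cap[-R,R]^{p+q})$.*

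**Proof:** Only the direct implication needs proof. We may assume that the data are integers. Call a rational number or vector *short* if its binary length is polynomially bounded in $\ell$.

Choose short integer vectors $r_1,\dots,r_l\in\Gamma$ forming a basis of $L=\operatorname{span}\Gamma$, and put $r_0=\sum_i r_i$. Call a row of $C$ or of $G\pi$ *flat* if it vanishes on $L$, and use the superscript $0$ to select the flat rows. Every other row is at least $1$ at $r_0$. Hence
$$L=\{r\mid C^0r\ge0,\ G^0\pi r\ge0,\ A\pi r=0\},\tag{2}$$
because adding a large multiple of $r_0$ to a vector of the right-hand side gives an element of $\Gamma$.

By (2), the nonempty polyhedron
$$Q=\{y\mid C^0y\ge d^0,\ G^0\pi y\ge h^0-\mathbf 1,\ \|A\pi y-b\|\le1\}$$
is the sum of $L$ and a polytope with short vertices. Subtracting integer combinations of the $r_i$, we obtain a short integer $R_0$ such that
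$$Q\cap(\mathbb Z^p\times\mathbb R^q)\subset B+L,\qquad B:=Q\cap(\mathbb Z^p\times\mathbb R^q)\cap[-R_0,R_0]^{p+q}.\tag{3}$$
The set $B$ is a union of $J\le(2R_0+1)^p$ polytopes $B_j$.

Number the basis so that $\pi r_1,\dots,\pi r_k$ is a basis of $V=\pi L$. Put $\Phi\lambda=\sum_{i=1}^k\lambda_i\pi r_i$, let $\Psi$ be a left inverse of $\Phi$ with short entries, and let $\Pi=I-\Phi\Psi$. Then $\Pi$, $G^0$ and $A$ vanish on $V$, and
$$G^0\Pi=G^0,\qquad A\Pi=A.$$
Let $\rho$ be a short positive integer bounding $\|\Psi\pi\beta\|$ for $\beta\in B$, and let $M$ be as in Lemma 1. Consider the points
$$y=\beta+tr_0+\sum_{i=1}^k\mu_ir_i,\qquad\beta\in B,\quad\mu\in\mathbb Z^k,\quad\|\mu\|\le M+\rho.\tag{4}$$
Fix a short $t\in\mathbb N$ such that all of them satisfy the non-flat inequalities of $S$ and of $\sigma$ with slack at least $1$. These points belong to $S$, and their norms have a short bound, which determines $\psi$.

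Now let $\sigma_1$ be close to $\sigma$, and put $\delta=d(\sigma_1,\sigma)$. For small $\delta$, the non-flat inequalities of $\sigma_1$ hold at the projections of all the points (4). Let $F_1\subset\mathbb R^n$ be the solution set of its equations and flat inequalities. It remains to find a point (4) with $\pi y\in F_1$.

For $\lambda\in[0,M]^k$, regard
$$\Pi x+t\pi r_0+\Phi\lambda\in F_1\tag{5}$$
as a linear system in $x$. Its distance from $\{G^0x\ge h^0;\ Ax=b\}$ is $O(\delta)$. Here and below the constants do not depend on $\lambda$ or $\sigma_1$. By stable consistency, for small $\delta$ the system (5) has a solution $x=\pi y$ with $y\in S$.

This solution violates $\{G^0x\ge h^0;\ Ax=b\}$ by at most $O(\delta)(1+\|\Pi x\|)$, and $\|\Pi x\|=O(\operatorname{dist}(y,L))$. From (R1) and (2) we get
$$\operatorname{dist}(y,L)\le O(1)+O(\delta)\operatorname{dist}(y,L).$$
So for small $\delta$ we have $\operatorname{dist}(y,L)=O(1)$, the violation is $O(\delta)$, and $y\in Q$. By (3), $\Pi x=\Pi\pi\beta$ for some $\beta\in B$, and (5) becomes
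$$\pi(\beta+tr_0)+\Phi(\lambda-\Psi\pi\beta)\in F_1.$$
If $k=0$ we are done. Otherwise, we have shown that each $\lambda\in[0,M]^k$ is within distance $\rho$ of one of the polyhedra
$$D_j=\{\mu\in\mathbb R^k\mid\pi(\beta+tr_0)+\Phi\mu\in F_1\text{ for some }\beta\in B_j\}.$$
Lemma 1 provides the required point (4). $\square$

**Corollary 1** *For representable $X$, stable consistency is decidable in PSPACE.*

**Proof:** Within the box of Proposition 2, integrality can be expressed with polynomially many real variables $z$ satisfying $z^2=z$. Stable consistency becomes a sentence $\exists\varepsilon\,\forall\sigma_1\,\exists(y,z)$ of polynomial length over the real field, and (R3) applies. $\square$

Proposition 2 does not extend to disjunctive sets, whatever the value of $R$.

**Example 2** Let $X=([0,1]\times\{-1\})\cup([-1,0]\times\{1\})\cup(\{1\}\times\mathbb R_+)$ and $\sigma=\{u=0\}$. A small map $c+\alpha w$ misses the two segments only if $|c|<\alpha$, and then it meets the half-line. So $\sigma$ is stably consistent. Nevertheless, any bounded part of $X$ is missed by $\alpha w$ for small $\alpha>0$.

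## 4 One equation

The next reduction stores a solution of a Diophantine equation in the ratios of the perturbed coefficients. It uses the classical definition of squaring through least common multiples (see [16]).

**Proposition 3** *From $m\in\mathbb N$ one can compute a disjunctive set $X$, in a space of fixed dimension, with respect to which the single equation $u=0$ is RHS-stably consistent, and is stably consistent if and only if $N_m$ is finite.*

**Proof:** Write $P=0$ as an equality of two nonzero polynomials with nonnegative coefficients. Introduce unknowns for $m$ and for the intermediate sums and products, and use the identities
$$x^2+x=\operatorname{lcm}(x,x+1),\qquad2xy=(x+y)^2-x^2-y^2.$$
We obtain a system in a fixed number of positive integer unknowns $x_1,\dots,x_{s-2}$. It consists of linear equations and of relations $x_k=\operatorname{lcm}(x_i,x_j)$, and the values of $x_1$ in its solutions form $N_m$. Add two unknowns and the relation $x_s=\operatorname{lcm}(x_1,x_{s-1})$, and call the result $\mathcal S$.

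Let $w=(w_0,\dots,w_s)$ and $f(w)=c+\alpha'w$. The set $X\subset\mathbb R\times\mathbb R^{s+1}$ is the union of the representable sets listed in (a)–(e).

(a) Take $\mathbb R_-\times\{e_0/12\}$ and $\mathbb R_+\times\{-e_0/12\}$. The map $f$ misses both if and only if $|c|<\alpha_0/12$. No constant map does, so the equation is RHS-stably consistent. From now on we assume this inequality and write
$$f(w)=\gamma(\theta+x'w),\qquad\gamma=\alpha_0>0,\quad x_0=1,\quad|\theta|<1/12.$$

(b) Consider $\{0\}\times([\frac14,\frac34]e_i+\mathbb Ze_i+\mathbb Ze_j)$. It is missed if and only if the group $\mathbb Zx_i+\mathbb Zx_j$ avoids the interval $\theta+[\frac14,\frac34]x_i$. If $x_i\ge1$, this interval is contained in $]0,x_i[$ and contains $[\frac13,\frac23]x_i$. The group is either dense or equal to $\mathbb Zx_i/a$ for some $a\in\mathbb N$, so it avoids the interval exactly when $x_j\in\mathbb Zx_i$. We include these sets for $i=0$ and all $j$, thereby expressing that $x$ is an integer vector.

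(c) For integer vectors $x$ and $\ell$, the set $\mathbb R_-\times\{\ell+e_0/2\}$ is missed if and only if $\ell'x\ge0$. We include such sets to express the conditions $x_i\ge1$ and the linear equations of $\mathcal S$.

(d) For each relation $x_k=\operatorname{lcm}(x_i,x_j)$, we include the two sets of type (b) expressing that $x_k$ is a common multiple of $x_i$ and $x_j$. We also include
$$\{0\}\times\left([-\tfrac12,\tfrac12]e_0-e_k+\mathbb Ne_i+\mathbb Ne_j\right),$$
which is missed if and only if $x_k\notin\mathbb Nx_i+\mathbb Nx_j$. Among positive common multiples, this condition singles out the least one. Indeed, any other is a sum of two positive common multiples. Conversely, if a common multiple equals $ax_i+bx_j$ with $a,b\in\mathbb N$, then $ax_i$ is a smaller one.

Thus $f$ misses the sets (a)–(d) if and only if it has the form given in (a) and $x$ solves $\mathcal S$. In that case put $\mu=x_{s-1}$ and $\kappa=x_s/\mu$, a positive integer not exceeding $x_1$.

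(e) The last set ties the size of $f$ to $x_1$. It is
$$\{1\}\times\left([-\tfrac12,\tfrac12]e_{s-1}+\mathbb Ne_s+\mathbb N(e_s+e_{s-1})\right),$$
and it is missed if and only if
$$\frac{\gamma^{-1}-\theta}{\mu}\notin[-\tfrac12,\tfrac12]+\mathbb N\kappa+\mathbb N(\kappa+1).\tag{6}$$
By Sylvester's solution of the two-coin problem, $\kappa(\kappa+1)$ is the largest integer outside $\mathbb N\kappa+\mathbb N(\kappa+1)$.

Suppose that $f$ misses $X$. Then $x_1\in N_m$, and (6) gives $(\gamma\mu)^{-1}<\kappa^2+\kappa+1\le3\kappa^2$. Hence
$$\alpha_s=\gamma\mu\kappa>\frac1{3\kappa}\ge\frac1{3x_1}.$$
So if $N_m$ is finite, no sufficiently small map misses $X$.

Conversely, let $n\in N_m$. Take a solution of $\mathcal S$ with $x_1=n$ in which $\mu$ is a prime larger than $x_1,\dots,x_{s-2}$. Then $\kappa=n$. Choose $\theta=0$ and $\gamma^{-1}=\mu n(n+1)$. Condition (6) holds, so $f$ misses $X$, and $\|\alpha\|=\gamma x_s=1/(n+1)$. If $N_m$ is infinite, these maps are arbitrarily small. $\square$

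## 5 Two equations

The preceding construction uses many sets with different recession cones. With a second equation, the arithmetic can be carried out by polytopes. Joining polytopes into a mixed-integer set requires binary variables whose coefficients are perturbed too, so that a perturbation could shift each polytope separately. We first show how to limit these shifts.

Let $u\in\mathbb R^2$ and $w\in\mathbb R^d$, and distinguish a basis vector $\mathbf e$ of $\mathbb R^d$. For a linear map $f=(f_1,f_2):\mathbb R^d\to\mathbb R^2$ put
$$\eta=f_1(\mathbf e)+f_2(\mathbf e).$$
This number will serve as an error tolerance. We say that $f$ *nearly misses* $Q$ if $f_1(\mathbf e),f_2(\mathbf e)>0$ and $f+s$ misses $Q$ for some $s\in\mathbb R^2$ with $\|s\|_1<3\eta$.

For a linear form $\varphi$, let $H(\varphi)=\{u\in[-1,1]^2\mid\varphi(u)\le0\}$. A small map misses $H(\varphi)\times\{w\}$ if and only if $\varphi$ is positive at its value at $w$.

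**Lemma 2** *Given inequality descriptions of rational polytopes $Q_1,\dots,Q_J\subset\mathbb R^2\times\mathbb R^d$, one can construct in polynomial time a bounded mixed-integer set*
$$Y\subset\mathbb R^2\times\mathbb R^d\times\{0,1\}^J\times\{0,1\}^8,$$
*with points $(u,w,z,c)$, which is the union of the sets $Q_j\times\{(e_j,0)\}$ and of further polytopes, called guards. On the guards, $w=\pm\mathbf e$, $z$ is a unit vector and $c\ne0$. For small maps $f(w)+g(z,c)$, with $f$ linear and $g$ affine, the following hold.*

*(i) If $f+g$ misses the guards, then $f_1(\mathbf e),f_2(\mathbf e)>0$ and $\|g(e_j,0)\|_1<3\eta$ for all $j$.*

*(ii) If $g=0$ and $f_1(\mathbf e),f_2(\mathbf e)>0$, then $f+g$ misses the guards.*

**Proof:** Split $c$ into four pairs of bits, one for each form $\varphi=\epsilon u_i$, with $\epsilon=\pm1$ and $i=1,2$. Require that $\sum_jz_j=1$ and that any two bits from different pairs have sum at most $1$. This leaves $13J$ labels $(z,c)$. Over $(e_j,0)$ place $Q_j$. If the pair belonging to $\varphi$ is $(1,0)$ or $(0,1)$, place $H(-\varphi)\times\{-\epsilon\mathbf e\}$. If it is $(1,1)$, place $H(\varphi)\times\{\epsilon\mathbf e\}$.

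Fix $j$ and $\varphi$, and let $g_{ab}$ be the value of $g$ when $z=e_j$, this pair is $(a,b)$, and the other bits vanish. The three guards are missed if and only if
$$\varphi(g_{10})<f_i(\mathbf e),\qquad\varphi(g_{01})<f_i(\mathbf e),\qquad\varphi(g_{11})>-f_i(\mathbf e).$$
This proves (ii). Since $g_{00}=g_{10}+g_{01}-g_{11}$, these inequalities imply $\varphi(g_{00})<3f_i(\mathbf e)$, and the four choices of $\varphi$ give (i).

To describe $Y$ linearly, confine $(u,w)$ to a box containing all the polytopes. Then relax each inequality of each polytope by a large multiple of the Hamming distance from $(z,c)$ to its label, which is an affine function of the binary variables. $\square$

Now consider an open set
$$U=\{x\in\,]0,1[^{\,l}\mid p(x)>0,\ p\in\mathcal P\},$$
where $l\geq1$ and $\mathcal P$ is a finite set of integer polynomials of degree at most $\Delta\geq1$. Build each monomial in $\mathcal P$ by successive multiplications by one of $x_1,\dots,x_l$, and name the partial products $x_{l+1},\dots,x_{\bar l}$. With $x_0=1$, each $p\in\mathcal P$ becomes an integer linear form in $x_0,\dots,x_{\bar l}$.

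Let $\mathbb R^d$ have the basis $\mathbf e,\mathbf o,\mathbf h_0,\mathbf v_0,\dots,\mathbf h_{\bar l},\mathbf v_{\bar l}$. The coordinate along $\mathbf o$, denoted by $\omega$, is needed only in Proposition 5. For $x\in U$ and $\gamma,\delta>0$, the *model map* is the linear map given by
$$f(\mathbf e)=(\delta,2\delta),\quad f(\mathbf o)=0,\quad f(\mathbf h_i)=(\gamma x_i,0),\quad f(\mathbf v_i)=(0,\gamma x_i).$$
The next lemma encodes products by collinearity, an idea which comes from the von Staudt constructions used in [13] and [19].

**Lemma 3** *One can construct rational polytopes in $\mathbb R^2\times\mathbb R^d$, on which $\omega=0$, with the following properties. The construction takes polynomial time for fixed $\Delta$.*

*(i) Let a small linear $f$ nearly miss all of them, and put $t_i=f_1(\mathbf h_i)$ and $\gamma=t_0$. Then*
$$\|f(\mathbf h_i)-(t_i,0)\|\le4\eta,\qquad\|f(\mathbf v_i)-(0,t_i)\|\le12\eta\qquad(i\ge0),\tag{7}$$
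$$60\eta<t_i<\gamma-60\eta\qquad(i\ge1).\tag{8}$$
*Moreover, $U$ contains every $x\in\mathbb R^l$ such that $|\gamma x_i-t_i|\le60\eta$ for $i=1,\dots,l$.*

*(ii) For $x\in U$ and $\gamma>0$, the model map misses all of them if $\delta$ is sufficiently small.*

**Proof:** We use polytopes of three kinds.

(a) For $\varphi\in\{u_1,u_2,u_2-u_1\}$, let $Z(\varphi,w)$ be the pair of polytopes
$$H(\varphi)\times\{w+\mathbf e\},\qquad H(-\varphi)\times\{w-\mathbf e\}.$$
If a small $f$ nearly misses both, then $|\varphi(f(w))|<4\eta$. The model map has $\varphi(f(\mathbf e))>0$, so it misses both whenever $\varphi(f(w))=0$. We include $Z(u_2,\mathbf h_i)$, $Z(u_1,\mathbf v_i)$ and $Z(u_2-u_1,\mathbf h_i+\mathbf v_i)$ for all $i$. They yield (7).

(b) For an integer vector $\ell$ and $K\ge0$, consider
$$H(u_1+u_2)\times\Big\{\sum_i\ell_i\mathbf h_i-(K+3+4\|\ell\|_1)\mathbf e\Big\}.$$
By (7), nearly missing this polytope implies $\ell't>K\eta$. The model map misses it if $\sum_i\ell_ix_i>0$ and $\delta$ is small. We include such polytopes to obtain (8). For each $p\in\mathcal P$, with linear form $\ell$, we also include the one which gives
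$$\ell't>132\Delta\|\ell\|_1\eta.\tag{9}$$

(c) For each multiplication $x_k=x_ix_j$, put $w(\lambda)=-\mathbf h_i-\mathbf v_k+\lambda(\mathbf h_0+\mathbf v_j)$ and include the two polytopes
$$\left\{\big((0,\mp\tau),\ w(\lambda)\pm\mathbf e\big)\ \middle|\ \tau,\lambda\in[0,1]\right\}.$$
For the model map, the first component of $f(w(\lambda)\pm\mathbf e)$ vanishes only at $\lambda=x_i\mp\delta/\gamma$. There the second component is $\pm\delta(2-x_j)$, so both polytopes are missed. This completes (ii).

In the situation of (i), for the corresponding shift $s$, (7) gives
$$\|f(w(\lambda)\pm\mathbf e)+s-(\lambda\gamma-t_i,\ \lambda t_j-t_k)\|\le36\eta.$$
By (8), the first component of $f(w(\lambda)\pm\mathbf e)+s$ changes sign on $[0,1]$. It vanishes at a point with $|\lambda-t_i/\gamma|\le36\eta/\gamma$, and there the second component must have the sign $\pm$. Since $0<t_j<\gamma$, the two polytopes together give
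$$|t_k-t_it_j/\gamma|\le72\eta.$$
By induction, each $t_k/\gamma$ differs by at most $72\Delta\eta/\gamma$ from the value of its monomial at $(t_1,\dots,t_l)/\gamma$.

Finally, let $x$ be as in (i). By (8) it lies in the open unit cube, and passing from $(t_1,\dots,t_l)/\gamma$ to $x$ changes each monomial by at most $60\Delta\eta/\gamma$. Hence $|\gamma p(x)-\ell't|\le132\Delta\|\ell\|_1\eta$, and $p(x)>0$ by (9). $\square$

**Proposition 4** *Stable consistency is $\forall\mathbb R$-hard for RHS-stably consistent systems of two equations on bounded mixed-integer sets whose integer variables are binary.*

**Proof:** Let $U$ be as in (R5). Apply Lemma 2 to the polytopes of Lemma 3, and take $X=Y$ and $\sigma=\{u=0\}$. By Lemma 2(i), no small constant map misses $X$. If a small map $f+g$ misses $X$, then $f$ nearly misses all the polytopes, so $U\ne\emptyset$. If $U\ne\emptyset$, then arbitrarily small model maps, with $g=0$, miss $X$. So $\sigma$ is stably consistent if and only if $U=\emptyset$. $\square$

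**Proposition 5** *From $m\in\mathbb N$ one can compute a set $X$, obtained from a mixed-integer set by adding one either-or constraint, with respect to which $\{u_1=0,\ u_2=0\}$ is RHS-stably consistent, and is stably consistent if and only if $N_m$ is finite. The number of variables is bounded independently of $m$. Except for one integer variable, all of them are binary or bounded and continuous.*

**Proof:** Let $D\ge1$ bound the degree of $P_m=P(m,\cdot)$, independently of $m$. Let $\Lambda=2D(1+\|P_m\|_1)$, where $\|P_m\|_1$ is the sum of the absolute values of the coefficients. Let $U$ consist of the points $(y,\xi,a,b)\in\,]0,1[^{\,2+2r}$ such that
$$a_i>y,\quad b_i-a_i>y-\frac{y^{D+1}}\Lambda\quad(i=1,\dots,r),\qquad\xi a_1>y,\qquad|2y^DP_m(a/y)|<y^D.$$
Call a point of $U$ *admissible* if no interval $[a_i,b_i]$ contains an integer multiple of $y$.

For an admissible point, put $n_i=\lfloor a_i/y\rfloor\in\mathbb N$. Since $b_i/y<n_i+1$, we have $0<a_i/y-n_i<y^D/\Lambda$. On $[0,1/y]^r$ the polynomial $P_m$ has Lipschitz constant at most $\frac12\Lambda y^{1-D}$. Hence the integer $P_m(n)$ has absolute value less than $1$, and
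$$n_1\in N_m,\qquad\xi>\frac1{n_1+1}.\tag{10}$$
Conversely, let $n\in\mathbb N^r$ be a zero of $P_m$ with $n_1\ge3$. Then there is an admissible point with $\xi=2/n_1$: choose a small $y>0$, and then $a_i=(n_i+\varepsilon)y$ and $b_i=(n_i+1-\varepsilon)y$ with a small $\varepsilon>0$.

*The set $X$.* We index the vectors $\mathbf h_i,\mathbf v_i$ and the numbers $t_i$ by the names of the variables of $U$. To the polytopes given by Lemma 3 we add:

(d) the pairs $Z(\varphi,\mathbf o/2)$ and $Z(\varphi,\mathbf o-\mathbf h_y)$, for $\varphi=u_1,u_2$;

(e) the polytope $\{(u,w)\mid u\in H(u_2),\ w=\mathbf h_0-\mathbf v_\xi+u_1\mathbf v_0\}$;

(f) the polytopes $(\{0\}\times[-1,1])\times\operatorname{conv}\{-\mathbf h_{a_i},-\mathbf h_{b_i}\}$, $i=1,\dots,r$.

Let $Y$ be given by Lemma 2, and let $\mathcal J$ be the set of indices of the polytopes (f). Define $X$ as the set of all $(u,w,z,c,k)\in Y\times\mathbb Z$ such that $k\ge\omega-\frac12$ and
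$$k\le\omega\qquad\text{or}\qquad\sum_{j\in\mathcal J}z_j-\sum_{i=1}^8c_i\ge1.$$
Over the polytopes (f), $k$ ranges through all nonnegative integers. Over $Z(\varphi,\mathbf o-\mathbf h_y)$ we have $k=1$. Over all other polytopes, including the guards, $k=0$. RHS-stable consistency follows from Lemma 2(i).

*Finite $N_m$.* Suppose that a small map $f(w)+g(z,c)+k\nu$, with $\nu\in\mathbb R^2$, misses $X$. Then Lemmas 2(i) and 3(i) apply. We extract an admissible point from this map.

The polytopes (d) give $\|f(\mathbf o)\|<8\eta$ and $\|f(\mathbf o)+\nu-f(\mathbf h_y)\|<4\eta$. Together with (7) and (8), this yields
$$|\nu_1-t_y|<12\eta,\qquad|\nu_2|<16\eta<\nu_1.$$
Set $y=\nu_1/\gamma$.

Let $s$ be the value of $g$ over the polytope (e). By smallness, the map $u_1\mapsto f_1(\mathbf h_0-\mathbf v_\xi+u_1\mathbf v_0)+s_1$ has a fixed point in $[-1,1]$, and by (7) this point satisfies $|u_1-\gamma|\le27\eta$. Since (e) is missed, the second component is positive there, whence $0<-t_\xi+u_1\gamma+31\eta$. As $\gamma\le1$, we get $t_\xi<\gamma^2+58\eta$. Set $\xi=(t_\xi-58\eta)/\gamma$, so that $\xi<\gamma$.

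Let $s^i$ be the value of $g$ over the $i$-th polytope (f). Set $a_i=(t_{a_i}-s^i_1)/\gamma$ and $b_i=(t_{b_i}-s^i_1)/\gamma$.

By Lemma 3(i), the point $(y,\xi,a,b)$ belongs to $U$. Suppose that $ky\in[a_i,b_i]$ for some integer $k$. Then $k>0$ and $k\nu_1<\gamma$. Moreover, $f_1(w)+s^i_1+k\nu_1=0$ for some $w\in\operatorname{conv}\{-\mathbf h_{a_i},-\mathbf h_{b_i}\}$, and
$$|f_2(w)+s^i_2+k\nu_2|\le7\eta+\gamma\le1.$$
So the graph meets $X$, contrary to our assumption. The point is therefore admissible, and (10) gives $\gamma>1/(n_1+1)$ for some $n_1\in N_m$. Since $\gamma$ is a coefficient of the map, the system is stably consistent when $N_m$ is finite.

*Infinite $N_m$.* For $n_1\in N_m$ with $n_1\geq3$, take an admissible point with $\xi=2/n_1$. Let $f$ be its model map with $\gamma=3/n_1$ and small $\delta$, and let $g=0$ and $\nu=(\gamma y,0)$. The guards and the polytopes of Lemma 3 are missed. So are the polytopes (d), because $f(\mathbf o)=0$ and $\nu=f(\mathbf h_y)$. A point of the graph in (e) would have $u_1=\gamma$ and $u_2=\gamma(\gamma-\xi)>0$, which is impossible. Over (f), the first component is $\gamma(ky-\zeta)$ with $\zeta\in[a_i,b_i]$, and it never vanishes. Thus $X$ is missed by a map of size at most $3/n_1$, and $n_1$ can be arbitrarily large. $\square$

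Neither the either-or constraint nor the unbounded integer variable can be dispensed with. Without the first, Corollary 1 applies. Without the second, $X$ is a finite union of polyhedra, and stable consistency is a sentence over the real field.

## 6 Degree of undecidability

The definition of stable consistency quantifies over real perturbations and then over integer points, so it does not directly place the problem in the arithmetical hierarchy. We show that algebraic perturbations suffice. The induction on the dimension follows the pattern of [14] and [10].

**Lemma 4** *If $X$ is disjunctive, every inconsistent real system is a limit of inconsistent systems with real algebraic coefficients.*

**Proof:** Let $\alpha$ be the vector of coefficients of the system. Say that a property of $\alpha$ *persists* if, for some $D$, it holds for all $\tilde\alpha$ near $\alpha$ at which exactly the same rational polynomials of degree at most $D$ vanish as at $\alpha$. The sign of a given rational polynomial persists. By quantifier elimination, so does every first-order property over the real field with rational coefficients.

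First we prove that inconsistency persists. It suffices to consider a polyhedron in $\mathbb R^{p+q}$ whose coefficients are rational polynomials in $\alpha$, and whose projection $K(\alpha)\subset\mathbb R^p$ has no integer point. We use induction on $p$. The emptiness of $K(\alpha)$ persists, which also settles the case $p=0$. Assume that $K(\alpha)\neq\emptyset$.

If $K(\alpha)$ has nonempty interior, (R6) gives a nonzero integer vector $c$ and $M\in\mathbb N$ with $|c'y|\le M$ on $K(\alpha)$. This property persists.

Otherwise $K(\alpha)$, being a polyhedron defined over the field $\mathbb Q(\alpha)$, lies in a hyperplane $c(\alpha)'y=c_0(\alpha)$, where $c$ and $c_0$ have rational polynomial entries and $c(\alpha)\ne0$. This inclusion persists. The set of integer points of the hyperplane persists too, because the polynomials $c(\cdot)'y-c_0(\cdot)$, $y\in\mathbb Z^p$, have bounded degree.

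In both cases, for the relevant $\tilde\alpha$, the integer points of $K(\tilde\alpha)$ lie on finitely many fixed rational hyperplanes. Parametrize the integer points of each hyperplane, if there are any, affinely by $\mathbb Z^{p-1}$, and apply the induction hypothesis.

It remains to find, for given $D$, algebraic vectors $\tilde\alpha$ arbitrarily near $\alpha$ with the same relations of degree at most $D$. Write $\mathbb Q(\alpha)=\mathbb Q(\tau)(\theta)$, where $\tau=(\tau_1,\dots,\tau_s)$ is a transcendence basis. Choose $0\ne\chi\in\mathbb Q[\tau]$ such that the ring $\mathcal O=\mathbb Q[\tau,1/\chi]$ contains the coefficients of the monic minimal polynomial of $\theta$, and $\mathcal O[\theta]$ contains the entries of $\alpha$. Since $\theta$ is a simple real root, each real $\tilde\tau$ near $\tau$ determines a homomorphism $\mathcal O[\theta]\to\mathbb R$ sending $\tau$ to $\tilde\tau$ and $\alpha$ to a nearby vector $\tilde\alpha$. All rational polynomial relations of $\alpha$ hold at $\tilde\alpha$.

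The values at $\alpha$ of the rational polynomials of degree at most $D$ form a finite-dimensional vector space over $\mathbb Q$. Hence their norms over $\mathbb Q(\tau)$, multiplied by a fixed power of $\chi$, are polynomials in $\tau$ of degree at most some $D'$. A nonzero value divides its nonzero norm in $\mathcal O[\theta]$. So it remains nonzero at $\tilde\alpha$, provided that no nonzero rational polynomial of degree at most $D'$ vanishes at $\tilde\tau$. To ensure this, choose each $\tilde\tau_i$ near $\tau_i$, algebraic, and of degree greater than $D'$ over $\mathbb Q(\tilde\tau_1,\dots,\tilde\tau_{i-1})$. $\square$

**Proposition 6** *For finite rational systems and disjunctive $X$, stable consistency is $\Sigma^0_2$-complete. It remains so under the restrictions of Proposition 3, and under those of Proposition 5.*

**Proof:** By Lemma 4, $\sigma$ is stably consistent if and only if there is an $i\in\mathbb N$ such that every system $\sigma_1$ with real algebraic coefficients and $d(\sigma_1,\sigma)<1/i$ is consistent. Such systems can be enumerated. Their consistency is decidable by (R7), applied to the projection of each relevant polyhedron onto its integer variables. So the problem is in $\Sigma^0_2$. Hardness follows from (R4) and Propositions 3 and 5. $\square$

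**Corollary 2** *In each class of Proposition 6, neither stable consistency nor its failure is characterized by the existence of a finite, algorithmically verifiable certificate. Moreover, no computable positive rational function of the data bounds from below the distance from every stably consistent system to the inconsistent ones.*

**Proof:** Neither a $\Sigma^0_2$-complete set nor its complement is recursively enumerable. If a lower bound existed, Lemma 4 and (R7) would enumerate the instances which are not stably consistent, by searching for an inconsistent algebraic system closer than that bound. $\square$

Two cases are left open: the exact complexity for representable sets, between $\forall\mathbb R$ and PSPACE, and decidability for one equation with only one either-or constraint.
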